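# Sharp Convergence Conditions for a Trust Region Method with Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nocedal and Yuan proved that their trust region algorithm with backtracking gives $\liminf\|g_k\|=0$ if the iterates and the Hessian of the objective are bounded and $\sum 1/M_k=\infty$, where $M_k$ is a nondecreasing bound on the norms of the model matrices. We find the exact condition on $M_k$ for objectives that are bounded below and whose gradient has any given modulus of continuity. For a $\nu$-Hölder gradient the condition is $\sum M_k^{-1/\nu}=\infty$ if the iterates are assumed bounded, and $\sum 1/(kM_k)=\infty$ if they are not. If small radii are required to grow after successful steps, then $\sum 1/M_k=\infty$ suffices without bounded iterates, and this is true precisely for moduli of Hölder type. We also obtain iteration bounds. With a Lipschitz gradient, bounded radii and bounded matrices, the original algorithm needs of the order of $\epsilon^{-3}$ iterations in the worst case. Necessity and sharpness refer to the worst case over the matrices and radius updates that the algorithm admits, and are shown by convex examples in two variables.

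*Key words:* trust region methods, backtracking, global convergence, unbounded Hessian approximations, modulus of continuity.

## 1. Introduction

This paper is concerned with the algorithm of Nocedal and Yuan (1998) for the problem

$$\min_{x\in\Re^n} f(x). \tag{1.1}$$

At the iterate $x_k$ the algorithm computes an approximate solution $d_k$ of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)\equiv g_k^Td+\tfrac12 d^TB_kd, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $B_k$ is symmetric. If $d_k$ does not reduce $f$, the algorithm backtracks until it finds a lower point, and it may take the length of the resulting step as the next radius. The main theorem of Nocedal and Yuan (their Theorem 3.7) states that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

if the iterates are bounded, $f$ has a bounded Hessian, and $M_k=1+\max_{i\le k}\|B_i\|$ satisfies

$$\sum_{k=1}^\infty 1/M_k=\infty. \tag{1.4}$$

Our aim is to remove the first two hypotheses, to find exactly what must then replace the third, and to give rates of convergence.

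For pure trust region methods, (1.4) suffices whenever $f$ is bounded below and $\nabla f$ is uniformly continuous (Powell (1984)). The reason is that the radius stays above a multiple of $1/M_k$ as long as the gradients stay away from zero. Backtracking destroys this property. The cosine of the angle between $d_k$ and $-g_k$ can be of order $1/(M_k\Delta_k)$. If the gradient has modulus of continuity $\omega$, the accepted step, and hence the new radius, can then be as small as $\omega^{-1}(1/(M_k\Delta_k))$.

Such a collapse needs a large radius, however, and a large radius can only be built up by steps that reduce $f$. By balancing these two effects we obtain the following results for functions that are bounded below and whose gradient has modulus $\omega$.

1. If the iterates, or just the radii, are bounded, then (1.3) holds provided that $\sum_k\omega^{-1}(c/M_k)=\infty$ for every $c>0$. The case $\omega(t)=t$ is the theorem of Nocedal and Yuan, and there we obtain the rate $\min_{k\le N}\|g_k\|=O\big((\sum_{k\le N}1/M_k)^{-1/3}\big)$.

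2. With no bound on the iterates or radii, (1.3) holds provided that
$$\sum_{k=1}^\infty\frac1{M_k}\log\frac{\omega(1/k)}{\omega(1/(k+1))}=\infty .$$

3. If small radii must grow after successful steps, in the sense of (3.3) below, a weaker condition is enough. For a Hölder continuous gradient it reduces to (1.4), with no boundedness assumption. For every modulus that is not of Hölder type, (1.4) is insufficient even when the iterates are bounded.

Each of these conditions is also necessary, for every $\omega$ and every nondecreasing sequence $\{M_k\}$. If it fails, there is a convex problem in two variables on which an admissible run, with $\|B_k\|\le M_k$ and exactly solved subproblems, has $\|g_k\|=1$ for all $k$.

Condition (1.4) has been studied extensively for methods without a line search. Toint (1988) gave an example of failure when it does not hold, and Grapiglia, Yuan and Yuan (2015) proved its sufficiency for a general class of stepsize controls. Leconte and Orban (2023) and Diouane, Habiboullah and Orban (2024) obtained sharp complexity bounds for polynomially growing matrices and Lipschitz gradients. Diouane et al. (2026) relax the Lipschitz condition, with $\|B_k\|$ bounded in terms of $\|g_k\|$. Rieussec and Bastin (2026) cover a wide class of radius updates, but require $\Delta_k$ to be at least a multiple of $\min_{i\le k}\|g_i\|/M_k$, which is the inequality that fails here. Other combinations of trust regions and line searches are given by Gertz (2004) and by Fan, Ai and Zhang (2004). We know of no earlier work in which the admissible growth of $B_k$ in such a method is related to the modulus of the gradient.

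*Notation.* Norms are Euclidean, $\log$ is the logarithm to base 2, and $t_+=\max\{t,0\}$. We write $\cos(v,w)$ for the cosine of the angle between two vectors. The quotient $\|g\|/\|B\|$ is infinite when $B=0$.

## 2. The Trial Step

In this section we study a single iteration, and omit the index $k$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ from $[0,\infty)$ onto itself with $\omega(1)=1$. Such a function is subadditive and satisfies

$$\omega(at)\ge a\,\omega(t),\qquad \omega^{-1}(at)\le a\,\omega^{-1}(t)\qquad(0\le a\le1,\ t\ge0). \tag{2.1}$$

In particular $\omega^{-1}(a)\le a\le\omega(a)$ for $0\le a\le 1$. We suppose that, for some $L\ge1$,

$$\|\nabla f(y)-\nabla f(y')\|\le L\,\omega(\|y-y'\|) \tag{2.2}$$

on a convex set containing all points at which $f$ is evaluated. For any such point $x+v$, integration gives

$$f(x+v)\le f(x)+g^Tv+L\|v\|\,\omega(\|v\|). \tag{2.3}$$

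The trial step $d$ must satisfy $\|d\|\le\Delta$ and, for a fixed $\tau\in(0,1/4]$,

$$\phi(0)-\phi(d)\ge\tau\|g\|\min\{\Delta,\|g\|/\|B\|\}, \tag{2.4}$$

$$-g^Td\ge\tau\|g\|\min\{\Delta,\|g\|/\|B\|\}. \tag{2.5}$$

An exact solution of (1.2) satisfies both with $\tau=1/4$ (Nocedal and Yuan (1998), Lemmas 2.2 and 2.4). We put

$$\rho=\frac{f(x)-f(x+d)}{\phi(0)-\phi(d)}.$$

If $f(x+d)\ge f(x)$, *backtracking* generates $d^{(0)}=d,\ d^{(1)},\ d^{(2)},\dots$ such that

$$\alpha_1\|d^{(i)}\|\le\|d^{(i+1)}\|\le\alpha_2\|d^{(i)}\|,\qquad \cos(d^{(i)},-g)\ge\cos(d,-g), \tag{2.6}$$

where $0<\alpha_1<\alpha_2<1$. It returns the first $s=d^{(i)}$ with $f(x+s)<f(x)$, which exists by (2.3), (2.5) and (2.6).

In the next two lemmas we assume that $\|g\|\ge\epsilon$ and $\|B\|\le M$, where $0<\epsilon\le1\le M$. Given $c_2\in(0,1)$, we define

$$\kappa=\tau(1-c_2)/2,\qquad u=\min\{\kappa\epsilon/M,\ \omega^{-1}(\kappa\epsilon/L)\}. \tag{2.7}$$

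The first lemma is the standard estimate for small radii. The second adapts the argument of Lemma 3.4 of Nocedal and Yuan, keeping track of the dependence on $\Delta$.

**Lemma 2.1** *If $\Delta\le u$, then $\rho\ge c_2$.*

**Proof.** By (2.4) the predicted reduction is at least $\tau\epsilon\Delta$. By (2.3) it exceeds the actual reduction by at most
$$L\Delta\,\omega(\Delta)+\tfrac12M\Delta^2\le2\kappa\epsilon\Delta=(1-c_2)\tau\epsilon\Delta.\qquad\textbf{QED}$$

**Lemma 2.2** *We have $\|d\|\ge\tau\min\{\Delta,u\}$. If backtracking takes place, then*

$$\|s\|\ge\alpha_1\min\Big\{u,\ \omega^{-1}\Big(\frac{\tau\epsilon^2}{LM\Delta}\Big)\Big\}. \tag{2.8}$$

**Proof.** The first claim follows from (2.5) and the Cauchy–Schwarz inequality. Let $v$ be the last rejected vector, so that $\|s\|\ge\alpha_1\|v\|$. Since $f(x+v)\ge f(x)$, inequalities (2.3), (2.6) and (2.5) give
$$L\,\omega(\|v\|)\ge\frac{-g^Tv}{\|v\|}\ge\frac{-g^Td}{\|d\|}\ge\min\Big\{\tau\epsilon,\ \frac{\tau\epsilon^2}{M\Delta}\Big\}.$$
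As $\omega^{-1}(\tau\epsilon/L)\ge u$, this proves (2.8). **QED**

For the examples of Section 4 we need matrices of moderate size that produce steps nearly orthogonal to the gradient.

**Lemma 2.3** *Let $n=2$, $g=\epsilon e_1$, $b>0$ and $\delta=\epsilon/b$. For $\zeta\in\Re$ put*

$$d=(-\delta,\zeta)^T,\qquad B=b\,\big(I+e_1e_1^T-dd^T/\|d\|^2\big). \tag{2.9}$$

*Then $B$ is positive definite and $\|B\|\le2b$. If $\|d\|\le\Delta$, then $d$ is the solution of (1.2). If $\zeta=0$, the solution is $(-\min\{\Delta,\delta\},0)^T$ for every $\Delta$.*

**Proof.** The matrix $B/b$ is the sum of the orthogonal projections onto the span of $e_1$ and onto $d^\perp$. Their null spaces meet only at $0$, because $e_1^Td\neq0$. This gives the first two claims. The others follow since $Bd=-b\delta e_1=-g$, and since $B=bI$ when $\zeta=0$. **QED**

## 3. The Algorithm and Its Convergence

The method of Nocedal and Yuan is as follows.

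**Algorithm 3.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, and constants $0<c_3<c_4<1<c_1$ and $0<c_2<1$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise choose a symmetric matrix $B_k$ and a step $d_k$ with $\|d_k\|\le\Delta_k$ that satisfies (2.4) and (2.5). Compute $\rho_k$.

*Step 3.* If $f(x_k+d_k)\ge f(x_k)$, obtain $s_k$ by backtracking, set $x_{k+1}=x_k+s_k$, choose
$$\Delta_{k+1}\in\{\|s_k\|,\ c_4\Delta_k\}, \tag{3.1}$$
and go to Step 5.

*Step 4.* Set $x_{k+1}=x_k+d_k$ and choose
$$\Delta_{k+1}\in\begin{cases}[c_3\|d_k\|,\ c_4\Delta_k]&\text{if }\rho_k<c_2,\\ \{\Delta_k\}&\text{if }\rho_k\ge c_2\text{ and }\|d_k\|<\Delta_k,\\ [\Delta_k,\ c_1\Delta_k]&\text{if }\rho_k\ge c_2\text{ and }\|d_k\|=\Delta_k.\end{cases}$$

*Step 5.* Increase $k$ by one and go to Step 2.

We regard (1.3) as true if the algorithm stops. Let $\mathcal S=\{k:\rho_k\ge c_2\}$ be the set of *successful* iterations, and let $q=\max\{\alpha_2,c_4\}<1$. Then

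$$\Delta_k\le\Delta_{k+1}\le c_1\Delta_k\quad(k\in\mathcal S),\qquad \Delta_{k+1}\le q\Delta_k\quad(k\notin\mathcal S). \tag{3.2}$$

The algorithm permits the radius to grow but never requires it. We call a run *expanding* if, for some $c_0\in(1,c_1]$,

$$\Delta_{k+1}\ge c_0\Delta_k\quad\text{whenever }k\in\mathcal S\text{ and }\Delta_k\|B_k\|<\|g_k\|. \tag{3.3}$$

An interior solution of (1.2) satisfies $B_kd_k=-g_k$, and hence $\|g_k\|\le\Delta_k\|B_k\|$. So (3.3) holds, for example, if the subproblems are solved exactly and the radius is multiplied by at least $c_0$ after each successful step to the boundary. We assume (3.3) only where we say so.

**Assumptions 3.2**

*1) $f$ is continuously differentiable on $\Re^n$, and (2.2) holds on a convex set containing all points at which the algorithm evaluates $f$.*

*2) There is a constant $F$ such that $f(x_1)-f(x_k)\le F$ for all $k$.*

*3) $\|B_k\|\le M_k$ for all $k$, where $1\le M_1\le M_2\le\cdots$.*

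We say that the *radii are bounded* if $\Delta_k\le\bar\Delta$ for all $k$. This holds when the iterates are bounded, since the radius grows only if $\|x_{k+1}-x_k\|=\Delta_k$. In that case all trial points lie in a compact convex set, so every continuously differentiable $f$ satisfies 1) and 2) for some $\omega$, $L$ and $F$.

The setting of Nocedal and Yuan corresponds to bounded iterates and $\omega(t)=t$. They state their Hessian bound on a convex set containing the iterates, and apply it also at rejected trial points in their inequality (3.34). We have therefore included these points in 1).

Below, $C$ denotes a positive constant whose value may change from one occurrence to the next. It depends only on $L$, $F$, $\Delta_1$ and the parameters of the algorithm, and on $\bar\Delta$, $c_0$ and the Hölder exponent when these are assumed. In the next three lemmas Assumptions 3.2 hold, and we suppose that

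$$\|g_k\|\ge\epsilon\quad\text{for all }k\le N, \tag{3.4}$$

where $0<\epsilon\le1$ and $N\le\infty$. Since $f(x_k)$ decreases, (2.4) gives

$$\sum_{k\in\mathcal S,\ k\le N}\min\{\Delta_k,\epsilon/M_k\}\le\frac{F}{c_2\tau\epsilon}. \tag{3.5}$$

Let $u_k$ be given by (2.7) with $M=M_k$, so that $\{u_k\}$ is nonincreasing. Define $w_k$ by the equality in

$$2^{-w_k}=\frac{\tau\epsilon^2}{LM_k\Delta_k}\ \ge\ \frac{\kappa\epsilon}{L}\,\frac{u_k}{\Delta_k}, \tag{3.6}$$

and put $\beta=\min\{\alpha_1,c_3\tau\}$. Lemmas 2.1 and 2.2 show that, for every choice of radius in Steps 3 and 4,

$$\Delta_k>u_k\quad\text{and}\quad\Delta_{k+1}\ge\beta\min\{u_k,\ \omega^{-1}(2^{-w_k})\}\qquad(k\notin\mathcal S,\ k\le N). \tag{3.7}$$

Our first lemma takes the place of the counting lemma of Powell (1984), and needs no lower bound on the radii. Potentials that depend on the radius are familiar in complexity analysis (see Curtis and Scheinberg (2020)). The one used here is logarithmic for large radii, so it also measures the height from which a radius collapses.

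**Lemma 3.3** *Let $P=\{p\le N:\ \Delta_p>u_p,\ \Delta_{p+1}\le u_{p+1}\}$. Then*

$$\sum_{k\le N}\min\{\Delta_k,u_k\}\le\frac C\epsilon,\qquad \sum_{p\in P}u_p\Big(1+\log\frac{\Delta_p}{u_p}\Big)\le\frac C\epsilon. \tag{3.8}$$

**Proof.** It is enough to treat finite $N$. Let
$$\Psi_k=\int_0^{\Delta_k}\min\{1,u_k/t\}\,dt,$$
so that $0\le\Psi_k\le\Delta_k$. The integrand is nonincreasing in both $t$ and $k$. Therefore

$$\Psi_{k+1}-\Psi_k\le\Big(\frac{\Delta_{k+1}}{\Delta_k}-1\Big)\min\{\Delta_k,u_k\}. \tag{3.9}$$

Using (3.2) and (3.5) to bound the increases of $\Psi_k$ at successful iterations, we obtain

$$\sum_{k\notin\mathcal S,\ k\le N}(\Psi_k-\Psi_{k+1})\le\Delta_1+\frac{(c_1-1)F}{c_2\tau\epsilon}. \tag{3.10}$$

By (3.9) and (3.2), each term on the left is at least $(1-q)\min\{\Delta_k,u_k\}$. Together with (3.5) this proves the first inequality in (3.8), which also gives $\sum_{p\in P}u_p\le C/\epsilon$.

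If $p\in P$, then $\Delta_{p+1}<\Delta_p$, so $p\notin\mathcal S$. Moreover $\Psi_p=u_p(1+\ln(\Delta_p/u_p))$ and $\Psi_{p+1}\le u_p$. The corresponding term of (3.10) is thus at least $u_p\ln(\Delta_p/u_p)$, and the second inequality follows. **QED**

We next bound the size that the radius can reach while $M_k$ remains below a given value. We call $j_k=\lfloor\log M_k\rfloor$ the *level* of iteration $k$, so that $2^{j_k}\le M_k<2^{j_k+1}$. Let $\mathcal H$ be the set of nondecreasing real sequences $h=(h_0,h_1,\dots)$ such that

$$h_j\ge j+1,\qquad \sum_{j\ge0}2^{-j}h_j<\infty .$$

Let $\mathcal H_0\subset\mathcal H$ consist of the sequences $h_j=j+c$ with $c\ge1$.

**Lemma 3.4** *There is $h\in\mathcal H$ such that $w_k\le h_{j_k}$ for all $k\le N$, and*

$$\sum_{j\ge0}2^{-j}h_j\le\frac C{\epsilon^2},\qquad \sum_{k\le N}\omega^{-1}(2^{-h_{j_k}})\le\frac C\epsilon. \tag{3.11}$$

*If the radii are bounded, one can take $h\in\mathcal H_0$, with $h_j=j+2\log(1/\epsilon)+C$.*

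**Proof.** Let $\mathcal T$ be the set of $i\in\mathcal S$ with $i\le N$ and $\Delta_i\ge1$, and let $\mu_j$ be the number of $i\in\mathcal T$ with $j_i\le j$. By (3.5),

$$\sum_{j\ge0}2^{-j}\mu_j=\sum_{i\in\mathcal T}2^{1-j_i}\le\sum_{i\in\mathcal T}\frac4{M_i}\le\frac{4F}{c_2\tau\epsilon^2}. \tag{3.12}$$

The quantity $\max\{\Delta_i,c_1\}$ can increase at an iteration $i\le N$ only if $i\in\mathcal T$, and then at most by the factor $c_1$. Hence $\Delta_k\le R_{j_k}$ for $k\le N$, where $R_j=\max\{\Delta_1,c_1\}\,c_1^{\mu_j}$. If the radii are bounded we use $R_j=\max\{1,\bar\Delta\}$ instead. Define $h$ by
$$2^{-h_j}=\frac{\kappa\min\{1,\Delta_1\}\,\epsilon^2}{2^{j+1}LR_j}.$$
Then $h$ is nondecreasing, $h_j\ge j+1$ and $w_k\le h_{j_k}$. The first inequality in (3.11) follows from (3.12), and $h$ has the stated form when the radii are bounded.

The numbers $r_k=\omega^{-1}(2^{-h_{j_k}})$ are nonincreasing. They satisfy $r_k\le\omega^{-1}(\kappa\epsilon/L)$ and $r_k\le2^{-h_{j_k}}\le\min\{\Delta_1,\kappa\epsilon/M_k\}$. Thus $r_k\le\min\{\Delta_1,u_k\}$.

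A successful iteration does not reduce the radius, while after any other iteration (3.7) gives $\Delta_{k+1}\ge\beta r_k$. By induction, $\min\{\Delta_k,u_k\}\ge\beta r_k$ for all $k\le N$. Lemma 3.3 now gives the second inequality in (3.11). **QED**

In an expanding run the radius recovers geometrically from a collapse. The next lemma compares the time of recovery with the height from which the radius fell.

**Lemma 3.5** *Let the run be expanding, and let $\{v_k\}$ be nonincreasing with $0<v_k\le u_k$. Suppose that, for some $K\ge1$,*

$$v_p\Big(1+\log\frac{u_p}{\Delta_{p+1}}\Big)\le K\,u_p\Big(1+\log\frac{\Delta_p}{u_p}\Big)\qquad\text{for all }p\in P. \tag{3.13}$$

*Then $\sum_{k\le N}v_k\le CK/\epsilon$.*

**Proof.** We may take $N$ finite. The indices with $\Delta_k>u_k$ contribute at most $C/\epsilon$, by Lemma 3.3. The others form maximal strings $p+1,\dots,p+m$, where $p=0$ or $p\in P$. Every iteration $k$ of such a string is successful by Lemma 2.1, and has $\Delta_k\|B_k\|\le\kappa\epsilon<\|g_k\|$. Hence (3.3) gives
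$$c_0^{m-1}\Delta_{p+1}\le\Delta_{p+m}\le u_{p+1}.$$
If $p=0$, then $m\le C$ because $u_1\le1$, and the string contributes at most $C$. If $p\in P$, then $m\le C(1+\log(u_p/\Delta_{p+1}))$, and the string contributes at most $mv_p$. The result follows from (3.13) and (3.8). **QED**

We can now prove the main result, which applies to Algorithm 3.1 with no restriction on the choice of radii. Put

$$\lambda_k=\log\frac{\omega(1/k)}{\omega(1/(k+1))}>0. \tag{3.14}$$

**Theorem 3.6** *Let Assumptions 3.2 hold.*

*1. If the radii are bounded, and in particular if the iterates are bounded, then (3.4) implies*

$$\sum_{k\le N}\omega^{-1}\Big(\frac{\epsilon^2}{CM_k}\Big)\le\frac C\epsilon. \tag{3.15}$$

*In this case (1.3) holds provided that*

$$\sum_{k=1}^\infty\omega^{-1}(c/M_k)=\infty\quad\text{for every }c\in(0,1]. \tag{3.16}$$

*2. With no bound on the radii or iterates, (3.4) implies*

$$\sum_{k\le N}\frac{\lambda_k}{M_k}\le\frac C{\epsilon^2}. \tag{3.17}$$

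*Hence (1.3) holds provided that*

$$\sum_{k=1}^\infty\lambda_k/M_k=\infty. \tag{3.18}$$

**Proof.** If (1.3) fails, then (3.4) holds with $N=\infty$ for some $\epsilon$. It is therefore enough to prove (3.15) and (3.17), and we may take $N$ finite.

Let $h$ be given by Lemma 3.4. For bounded radii we have $2^{-h_{j_k}}\ge\epsilon^2/(CM_k)$, so (3.15) follows from (3.11).

For part 2, let $N_j$ be the number of $k\le N$ with $j_k\le j$. These indices are $1,\dots,N_j$. Put
$$\Lambda_j=\sum_{k\le N_j}\lambda_k=-\log\omega\Big(\frac1{N_j+1}\Big).$$
Changing the order of summation gives $\sum_j2^{-j}\Lambda_j=\sum_{k\le N}2^{1-j_k}\lambda_k$, and so

$$2\sum_{k\le N}\frac{\lambda_k}{M_k}\le\sum_{j\ge0}2^{-j}\Lambda_j\le4\sum_{k\le N}\frac{\lambda_k}{M_k}. \tag{3.19}$$

Since $h$ is nondecreasing, the second inequality in (3.11) yields $(N_j+1)\,\omega^{-1}(2^{-h_j})\le K$, where $K=1+C/\epsilon$. By (2.1),
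$$2^{-h_j}\le\omega\Big(\frac K{N_j+1}\Big)\le K\,\omega\Big(\frac1{N_j+1}\Big).$$
Thus $\Lambda_j\le h_j+\log K$. Now (3.17) follows from (3.19) and the first inequality in (3.11). **QED**

To state the result for expanding runs, we define

$$\ell(w)=-\log\omega^{-1}(2^{-w}),\qquad \Gamma(j,t)=1+\max_{1\le w\le t}\frac{(\ell(w)-j)_+}{w}\quad(t\ge1). \tag{3.20}$$

Informally, about $w$ enlargements at level $j$ prepare a collapse from which the radius needs about $\ell(w)-j$ iterations to recover, and $\Gamma$ records the worst ratio of these two numbers.

**Theorem 3.7** *Let Assumptions 3.2 hold and let the run be expanding. Then (1.3) holds provided that*

$$\sum_{k=1}^\infty\frac1{M_k\,\Gamma(j_k,h_{j_k})}=\infty \tag{3.21}$$

*for every $h\in\mathcal H$. If the radii are bounded, it is enough that (3.21) hold for every $h\in\mathcal H_0$.*

**Proof.** Suppose that (3.4) holds with $N=\infty$. Take $h$ from Lemma 3.4, and write $\Gamma_j=\Gamma(j,h_j)$. With $\eta=\frac12\omega^{-1}(\kappa\epsilon/L)\le\frac12\kappa\epsilon$ we have
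$$\eta2^{-j_k}\le u_k\le2^{-j_k}.$$
Let $v_k=\eta2^{-j_k}/\Gamma_{j_k}$, so that $v_k\le u_k$. This sequence is nonincreasing, because $\Gamma_j\le\Gamma_{j+1}+1\le2\Gamma_{j+1}$.

Let $p\in P$ and $w=\max\{1,w_p\}$. Then $1\le w\le h_{j_p}$, and (3.7) gives $\Delta_{p+1}\ge\beta\min\{u_p,2^{-\ell(w)}\}$. Therefore
$$1+\log\frac{u_p}{\Delta_{p+1}}\le1+\log\frac1\beta+(\ell(w)-j_p)_+\le Cw\,\Gamma_{j_p}.$$
The left side of (3.13) is thus at most $Cu_pw$. By (3.6),
$$w\le1+\log\frac L{\kappa\epsilon}+\log\frac{\Delta_p}{u_p}.$$
Hence (3.13) holds with a constant $K$ that does not depend on $p$. Lemma 3.5 gives $\sum v_k<\infty$, which contradicts (3.21). **QED**

For Hölder continuous gradients we obtain explicit rates.

**Corollary 3.8** *Let Assumptions 3.2 hold with $\omega(t)=t^\nu$, where $0<\nu\le1$, and put $\epsilon_N=\min\{1,\|g_1\|,\dots,\|g_N\|\}$.*

1. *If the radii are bounded, then $\epsilon_N\le C\big(\sum_{k\le N}M_k^{-1/\nu}\big)^{-\nu/(2+\nu)}$.*
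2. *In all cases, $\epsilon_N\le C\big(\sum_{k\le N}1/(kM_k)\big)^{-1/2}$.*
3. *If the run is expanding, then $\sum_{k\le N}\min\{\epsilon_N^2/M_k,\ \epsilon_N^{1+1/\nu}\}\le C$. In particular (1.4) implies (1.3), whether or not the iterates are bounded.*

**Proof.** We may assume that $\epsilon=\epsilon_N$ is positive. Parts 1 and 2 follow from (3.15) and (3.17), since $\lambda_k=\nu\log(1+1/k)\ge\nu/k$.

For part 3, let $p\in P$. From (3.6) and $u_p\le(\kappa\epsilon/L)^{1/\nu}$ we have $\omega^{-1}(2^{-w_p})\ge u_p(u_p/\Delta_p)^{1/\nu}$. Then (3.7) gives
$$\log\frac{u_p}{\Delta_{p+1}}\le\log\frac1\beta+\frac1\nu\log\frac{\Delta_p}{u_p}.$$
So Lemma 3.5 applies with $v_k=u_k$ and $K\le C$. It gives $\epsilon\sum_{k\le N}u_k\le C$, which implies the stated bound. Each term in that bound is at least $\epsilon_N^{1+1/\nu}/M_k$, so (1.4) forces $\epsilon_N\to0$. **QED**

Part 1 with $\nu=1$ contains the theorem of Nocedal and Yuan. For bounded matrices, part 3 gives $O(\epsilon^{-1-1/\nu})$ iterations, the order obtained for regularization methods by Cartis, Gould and Toint (2017).

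## 4. Worst-Case Examples

We now show that the convergence conditions of Section 3 cannot be weakened. Fix a modulus $\omega$, a nondecreasing sequence $M_k\ge1$, the constants of the algorithm, the radius $\Delta_1$, and a factor $\alpha\in[\alpha_1,\alpha_2]$. In this section $C$ depends only on $c_1$, $\alpha$ and $\Delta_1$.

By an *example* we mean a run of Algorithm 3.1 with the following properties:

- The function $f:\Re^2\to\Re$ is convex and bounded below, and satisfies (2.2) on $\Re^2$ with $L=2$.
- Each $B_k$ is positive definite with $\|B_k\|\le M_k$, and $d_k$ solves (1.2) exactly.
- Backtracking uses $d_k^{(i)}=\alpha^id_k$, and is followed by the choice $\Delta_{k+1}=\|s_k\|$.

Write $x=(\xi,z)$, let $0<\epsilon\le1$, and start at $x_1=0$. We first work with

$$f_0(\xi,z)=\epsilon\xi+\Omega(z),\qquad \Omega(z)=\int_0^{z_+}\omega(t)\,dt. \tag{4.1}$$

A nonsmooth function of similar shape was used by Asl and Overton (2020) to study failure of the gradient method. Concavity of $\omega$ gives $\Omega(z)\ge\frac12z\,\omega(z)$ for $z\ge0$. All our iterates will lie in the half plane $z\le0$, where $\nabla f_0=\epsilon e_1$.

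We call $-e_1^Td_k>0$ the *cost* of iteration $k$. Suppose that the iterations $k\le N$ have finite total cost $A$. Then they evaluate $f_0$ only where $\xi\ge-A$. So they are unchanged if we replace $f_0$ by
$$f(\xi,z)=\epsilon\int_0^\xi\min\{1,(t+A+1)_+\}\,dt+\Omega(z).$$
This function is convex. It satisfies (2.2) with $L=2$, because $\omega$ is subadditive and $\min\{1,t\}\le\omega(t)$. Furthermore

$$f(x_1)-\inf f\le\epsilon(A+1). \tag{4.2}$$

Our task is therefore to construct runs on $f_0$ of small total cost. When $N$ is finite, the run on $f$ can be continued with $B_k=I$ and no further enlargement of the radius.

By a *step of level $j$* we mean an iteration that uses the matrix (2.9) with
$$b=2^{j-1},\qquad \delta=\delta_j=\epsilon2^{1-j}.$$
This matrix has norm at most $2^j$, so it is allowed whenever $j_k\ge j$. We call the step *plain* if $\zeta=0$; its cost is then $\min\{\Delta_k,\delta_j\}$. Every trial step that stays in the half plane $z\le0$ has $\rho_k\ge1$, since $f_0$ is linear there and $B_k$ is positive definite.

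**Lemma 4.1** *Let $w\ge1$ and $r=\omega^{-1}(2^{-w})$, and suppose that $\epsilon2^w\ge1$ and $\epsilon^22^{w-j}\ge r$. From any point with $z=0$ and any radius $\Delta$, there is a finite nonempty sequence of steps of level $j$, of total cost at most $C\delta_jw$, that ends at a point with $z=0$ and with a radius of at most $2r$. These steps satisfy (3.3) with $c_0=c_1$. Their iterates satisfy $-C\epsilon^22^{w-j}\le z\le0$, and their radii are at most $\max\{\Delta,C\epsilon^22^{w-j}\}$.*

**Proof.** Write $\delta=\delta_j$ and put
$$D=\frac{2\epsilon\delta\,2^w}{(1-\alpha)^2}=\frac{4\epsilon^22^{w-j}}{(1-\alpha)^2}.$$
The hypotheses give $D\ge\max\{\delta,r\}$. We multiply the radius by $c_1$ after every successful step to the boundary, so that (3.3) holds. The construction has three stages.

I) While $\Delta_k\le\delta$, take plain steps. They reach the boundary, so their costs increase geometrically and sum to at most $c_1\delta/(c_1-1)$.

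II) While $\Delta_k<2D$, take the step with $\zeta=-(\Delta_k^2-\delta^2)^{1/2}$, which reaches the boundary. Follow it by the step with the opposite value of $\zeta$, which is interior to the enlarged region and returns to $z=0$. Each such pair costs $2\delta$ and multiplies the radius by $c_1$. The number of pairs is at most $1+\log(2D/\delta)/\log c_1\le Cw$.

III) The radius is now at least $2D$. Let $m$ be the least positive integer with $\alpha^mD\le r$, so that $\alpha^{m-1}D\ge r$. Take the interior step with $\zeta=-\alpha^mD$, and call the new point $x$. At $x$ use $\zeta=D$, which gives the interior trial step $d=(-\delta,D)^T$.

For $0\le i<m$, the second coordinate of $x+\alpha^id$ is at least $(1-\alpha)t$, where $t=\alpha^iD\ge r$. By (2.1),
$$\Omega((1-\alpha)t)\ge\tfrac12(1-\alpha)^2\,t\,\omega(t)\ge\tfrac12(1-\alpha)^2\alpha^iD\,2^{-w}=\alpha^i\epsilon\delta.$$
Hence $f_0(x+\alpha^id)\ge f_0(x)$, and all these points are rejected. The point $x+\alpha^md$ has $z=0$ and a lower function value, so it is accepted. The new radius is $\alpha^m\|d\|\le2r$, and this stage costs $2\delta$.

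Throughout, the iterates satisfy $-2D\le z\le0$ and the radii are at most $\max\{\Delta,2c_1D\}$. **QED**

The following result is the converse of Theorem 3.6.

**Theorem 4.2** *Let $0<\epsilon\le1$ and $N\le\infty$.*

*1. Let $0<c\le1$, and suppose that $\sigma=\sum_{k\le N}\omega^{-1}(c\epsilon^2/M_k)$ is finite. Then there is an example in which $\|g_k\|=\epsilon$ for all $k\le N$, the set $\{x_k:k\le N\}$ is bounded, the radii are at most $C/c$, and*
$$f(x_1)-\inf f\le C\log(2/c)+2\epsilon\sigma.$$

*2. Suppose that $\sigma=\sum_{k\le N}\lambda_k/M_k$ is finite. Then there is an example in which $\|g_k\|=\epsilon$ for all $k\le N$ and*
$$f(x_1)-\inf f\le C(1+\epsilon^2\sigma).$$

*In particular, if (3.18) fails there is an example with $\|g_k\|=1$ for all $k$, and if (3.16) fails there is such an example with bounded iterates.*

**Proof.** Let $h\in\mathcal H$ satisfy $h_j\ge j+2\log(1/\epsilon)$. Then the hypotheses of Lemma 4.1 hold for $w=h_j$. We repeat the following procedure. Let $j$ be the level of the current iteration, and apply Lemma 4.1 with $w=h_j$. Then, for as long as $j_k=j$, take plain steps of level $j$ and leave the radius unchanged, as Step 4 permits.

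Lemma 4.1 is used at most once for each $j$. Each of the remaining iterations costs at most its radius, which is at most $2\omega^{-1}(2^{-h_{j_k}})$. The total cost of the iterations $k\le N$ therefore satisfies

$$A\le C\epsilon\sum_{j\ge0}2^{-j}h_j+2\sum_{k\le N}\omega^{-1}(2^{-h_{j_k}}). \tag{4.3}$$

For part 1, define $h$ by $2^{-h_j}=c\epsilon^22^{-j-1}$. The first sum in (4.3) is then at most $C\log(2/(c\epsilon))$, and the second is at most $\sigma$. So (4.2) gives the bound on $f(x_1)-\inf f$. Since $\epsilon^22^{h_j-j}=2/c$, the radii and the values of $|z|$ are at most $C/c$, while $-A\le\xi\le0$.

For part 2, let $N_j$ and $\Lambda_j$ be as in the proof of Theorem 3.6. Inequality (3.19) remains valid for $N=\infty$, so every $\Lambda_j$, and hence every $N_j$, is finite. Take
$$h_j=j+1+2\log(1/\epsilon)+\Lambda_j.$$
By (3.19), the first sum in (4.3) is at most $C\log(2/\epsilon)+4\sigma$. By (2.1) we have $\omega^{-1}(2^{-h_j})\le2^{-j-1}/(N_j+1)$, so the second sum is at most 1. Again (4.2) gives the result.

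The last assertion is the case $\epsilon=1$, $N=\infty$. **QED**

Theorem 3.7 has a converse as well.

**Theorem 4.3** *If the series in (3.21) converges for some $h\in\mathcal H$, there is an expanding example, with $c_0=c_1$, in which $\|g_k\|=1$ for all $k$. If $h\in\mathcal H_0$, its iterates are bounded.*

**Proof.** Let $\epsilon=1$ and $\Gamma_j=\Gamma(j,h_j)$. We multiply the radius by $c_1$ after every successful step to the boundary. The run consists of blocks, and a block whose first iteration has level $j$ is defined as follows.

If $\Gamma_j\le2$, the block is a single plain step of level $j$, and we put $w=1$.

If $\Gamma_j>2$, let $w\in[1,h_j]$ attain the maximum in (3.20), so that $\ell(w)-j\ge w\Gamma_j/2$. Then $r=2^{-\ell(w)}\le2^{-j}$, and Lemma 4.1 applies. The block consists of the steps of that lemma, followed by plain steps of level $j$ until the radius exceeds $\delta_j=2^{1-j}$. These plain steps cost at most $C2^{-j}$ in total. There are at least $(\ell(w)-j)/\log c_1$ of them, since they start from a radius of at most $2r$.

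In both cases the block costs at most $C2^{-j}w$ and contains at least $w\Gamma_j/C$ iterations. A block that lies entirely within level $j$ thus has an average cost of at most $C2^{-j}/\Gamma_j$ per iteration. At most one block begins at level $j$ and ends at a higher level, and it costs at most $C2^{-j}h_j$. Hence
$$A\le C\sum_{k=1}^\infty\frac{2^{-j_k}}{\Gamma_{j_k}}+C\sum_{j\ge0}2^{-j}h_j<\infty .$$
If $h_j=j+c$, then all iterates satisfy $-A\le\xi\le0$ and $|z|\le C2^c$. **QED**

We can now say exactly when the original growth condition is adequate.

**Corollary 4.4** *Fix a modulus $\omega$, and consider the assertion that (1.4) implies (1.3) under Assumptions 3.2, for all sequences $\{M_k\}$ and all dimensions.*

1. *For runs with bounded iterates, it is true if and only if $\omega(t)=O(t)$ as $t\to0$.*
2. *For expanding runs, it is true if and only if $\omega(t)=O(t^\nu)$ as $t\to0$ for some $\nu>0$. The same holds for expanding runs with bounded iterates.*
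3. *For arbitrary runs it is false, whatever the modulus.*

**Proof.** If $\omega(t)=O(t)$, then (1.4) implies (3.16). If $\omega(t)=O(t^\nu)$, then $\ell(w)/w$ is bounded for $w\ge1$, so $\Gamma$ is bounded and (1.4) implies (3.21). This proves sufficiency in parts 1 and 2.

For necessity, let $a_j>0$ satisfy $\liminf a_j=0$. Choose $j(1)<j(2)<\cdots$ with $\sum_ia_{j(i)}<\infty$, and let $M_k$ take each value $2^{j(i)}$ exactly $2^{j(i)}$ times. Then (1.4) holds, but $\sum_ka_{j_k}/M_k<\infty$.

If $\omega(t)\ne O(t)$, concavity gives $\omega(t)/t\to\infty$ as $t\to0$. We may then take $a_j=2^j\omega^{-1}(2^{-j})$ and apply Theorem 4.2.

Next suppose that $\Gamma(j,j+1)\le K$ for all $j$. Since $\Gamma(j,j+1)\ge\ell(j+1)/(j+1)$ and $\ell$ is increasing, we get $\ell(w)\le K(w+1)$ for $w\ge0$. This means that $\omega(t)\le2t^{1/K}$ for $t\le1$. So if $\omega$ satisfies no Hölder bound, we may take $a_j=1/\Gamma(j,j+1)$ and apply Theorem 4.3 with $h_j=j+1$.

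Finally, (2.1) gives $\lambda_k\le\log(1+1/k)$. Thus $M_k=k$ satisfies (1.4) but not (3.18), and part 3 follows from Theorem 4.2. **QED**

Table I collects the results for Hölder continuous gradients.

**TABLE I**

*Results under Assumptions 3.2 with $\omega(t)=t^\nu$*

| Class of runs | Exact condition for guaranteeing (1.3) | Iterations to reach $\Vert g_k\Vert<\epsilon$, for bounded $M_k$ |
|---|---|---|
| Bounded radii | $\sum M_k^{-1/\nu}=\infty$ | $\Theta(\epsilon^{-1-2/\nu})$ |
| All runs | $\sum 1/(kM_k)=\infty$ | $\exp\Theta(\epsilon^{-2})$ |
| Expanding runs | $\sum 1/M_k=\infty$ | $O(\epsilon^{-1-1/\nu})$ |

The upper bounds in the last column come from Corollary 3.8. The lower bounds follow from Theorem 4.2 with $M_k=1$, on taking $c=1$ and $N=\lfloor\epsilon^{-1-2/\nu}\rfloor$ in part 1, and $N=\lfloor2^{1/\epsilon^2}\rfloor$ in part 2. They refer to the worst case for fixed, sufficiently large values of $L$ and $F$, and of $\bar\Delta$ in the first row. The diameter of the set of iterates is allowed to depend on $\epsilon$.

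The criteria are also easy to apply to rougher functions. Suppose that $\omega(t)=2^{-(\log(1/t))^\gamma}$ for small $t$, where $0<\gamma<1$. Then $\ell(w)=w^{1/\gamma}$ for large $w$, and $\Gamma(j,j+c)$ is of order $j^{1/\gamma-1}$. By Theorems 3.7 and 4.3, expanding runs with bounded iterates and $M_k=k$ are guaranteed to satisfy (1.3) if and only if $\gamma\ge1/2$.

## 5. Final Remarks

We have determined how fast the model matrices of Algorithm 3.1 may grow, for every modulus of continuity of the gradient. The difference from the pure trust region theory is caused by the choice $\Delta_{k+1}=\|s_k\|$ in (3.1). If $c_4\Delta_k$ is always chosen instead, then Lemmas 2.1 and 2.2 give $\Delta_k\ge\min\{\Delta_1,\beta u_k\}$, and Lemma 3.3 recovers Powell's conclusion that (1.4) suffices for every modulus.

If the backtracked length is used as the radius, the expansion condition (3.3) is a useful safeguard. It is not automatic with an inexact subproblem solver, which may return a step just inside the trust region and so prevent any enlargement in Step 4. Our estimates use the radius update only through (3.2), (3.3) and (3.7). They therefore remain valid if enlargement is allowed after every successful step, with bounded radii as the hypothesis wherever boundedness is needed. With this change, (3.3) can be enforced for any solver.

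The matrices of Section 4 are constrained only by their norms and are not generated by a secant formula. The examples therefore do not decide whether the BFGS or SR1 versions of the algorithm converge under weaker conditions.
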